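# A POLYNOMIAL-TIME ALGORITHM FOR SYSTEMS OF VARIATIONAL INEQUALITIES AND DEMICONTRACTIVE FIXED POINT PROBLEMS IN $\ell_p^d$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We construct a deterministic cutting plane method for the generally nonconvex half-spaces defined by the duality map of $\ell_p^d$, where $p>1$ is rational. We apply it on a sunny nonexpansive retract to a demicontractive fixed point problem coupled with finitely many variational inequalities for Lipschitz accretive operators. Given evaluation oracles and a bound on a common solution, the method makes all residuals at most $\varepsilon$ in time polynomial in $d$, $p$, the number of operators and $\log(1/\varepsilon)$. The degree of the polynomial depends only on a positive lower bound for $p-1$. The demicontractive mapping need not be continuous. We also give an application to convex feasibility problems with arbitrarily many constraints.

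**Keywords and phrases:** demicontractive mappings, accretive operators, system of variational inequalities, cutting plane method, polynomial time

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25, 68Q25, 90C33

## 1. INTRODUCTION

Let $1<p<\infty$, and let $E=\ell_p^d$ be $\mathbb R^d$ with the norm $\|x\|=(\sum_i|x_i|^p)^{1/p}$. The duality map with gauge $t^{p-1}$ acts coordinatewise:
$$J(x)=(j(x_1),\dots,j(x_d)),\qquad j(t)=|t|^{p-1}\operatorname{sgn}t.$$
For $q>1$, the generalized duality map is $J_q(x)=\|x\|^{q-p}J(x)$, with $J_q(0)=0$.

Let $C\subset E$ be nonempty, closed and convex, and let $z\in C$. A mapping $T:C\to E$ is called

- (i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;
- (ii) *quasi-nonexpansive at $z$* if $\|Tx-z\|\le\|x-z\|$ for all $x\in C$;
- (iii) *$(\lambda,q)$-demicontractive at $z$*, where $0<\lambda\le1$ and $q>1$, if
$$\langle x-Tx,J_q(x-z)\rangle\ge\lambda^{q-1}\|x-Tx\|^q,\qquad x\in C.\tag{1}$$

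A $k$-demicontractive mapping in the sense of [13] satisfies (1) at every fixed point, with $\lambda=(1-k)/2$.

An operator $A:C\to E$ is *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in C$. Following Aoyama, Iiduka and Takahashi [2], put
$$VI(C,A)=\{z\in C:\langle Az,J(x-z)\rangle\ge0\ \text{ for all }x\in C\}.$$
Sow, Sene, Ndiaye, El Yekheir and Djitte studied the problem of finding a point of
$$\Gamma=Fix(T)\cap\bigcap_{i=1}^mVI(C,A_i).\tag{2}$$
For sequence spaces their result is the following.

**Theorem 1** (Sow et al. [13, Corollary 7]). *Let $C$ be a sunny nonexpansive retract of $\ell_p$, $2\le p<\infty$. Let the $A_i$ be inverse strongly accretive, let $T$ be demicontractive with $I-T$ demiclosed at $0$, and suppose $\Gamma\neq\emptyset$. Then a viscosity iteration with suitable parameters converges strongly to a point of $\Gamma$.*

This theorem does not bound the work needed to reach a given accuracy. In Euclidean space, (1) places $z$ in a half-space, and cutting plane methods reach accuracy $\varepsilon$ in time polynomial in $d$ and $\log(1/\varepsilon)$. See [9] for fixed points and [1] for variational inequalities under the Minty condition. For $p\ne2$, the corresponding sets
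$$\{z:\langle a,J(y-z)\rangle\ge0\}\tag{3}$$
are generally not convex.

Haslebacher, Lill, Schnider and Weber [8], extending work of Chen, Li and Yannakakis [5], proved a centerpoint theorem for these $\ell_p$-half-spaces. They deduced that polynomially many evaluations suffice for contractions, and asked whether their method can be implemented in polynomial time. For nonexpansive mappings, polynomial running time has since been achieved.

**Theorem 2** ([6, 17, 18]). *For each fixed $1\le p<\infty$, a point with residual at most $\varepsilon$ for an $\ell_p$-nonexpansive self-mapping of $[0,1]^d$ can be computed in time polynomial in $d$ and $\log(1/\varepsilon)$.*

The case of even $p$ is due to Daskalakis, Farina and Zhang [6], who use the fact that $|t|^p$ is then a polynomial. Their algorithm is also polynomial in $p$ and allows general convex domains. The case $p=1$ is treated in [18], and all fixed exponents in [17].

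Nonexpansiveness compares every pair of points. Condition (1) only compares each point with one unknown solution, and it allows discontinuous mappings. We show that this weaker information suffices for every rational $p>1$.

- (i) Theorem 3 is a polynomial-time cutting plane method for the sets (3). The cuts may be chosen by an adversary, provided they are valid at one point with a known positive margin. That margin may be exponentially small.
- (ii) Theorems 4 and 5 solve problem (2) in $\ell_p^d$, to residual $\varepsilon$, in polynomial time. The set $C$ is a sunny nonexpansive retract, as in Theorem 1. The $A_i$ need only be Lipschitz and accretive.
- (iii) For rational $p>1$, Corollary 6 extends Theorem 2 to quasi-nonexpansive and demicontractive mappings.
- (iv) The running time is polynomial in $p$ as long as $p$ stays bounded away from $1$. In particular, one polynomial bound covers all rational $p\ge2$.

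For even $p$, statement (i) can be obtained from a polynomial expansion as in [6]. For the other exponents, the difficulty is that $t\mapsto j(t-z_i)$ has a singularity at an unknown place.

Our method has two levels. The inner level works in a *window*, a small box of relative width about $h$. If the window misses the singularity in every coordinate, Taylor expansion yields a valid cut whose depth is proportional to $h$.

The outer level runs a convex cutting plane method on piecewise affine approximations of the functions $j(\cdot-z_i)$, with about $n$ pieces. Up to factors polynomial in $d$ and $p$, it needs about $n\log n$ cuts, while its average approximation error is $O(n^{-\min(p,2)})$. Since $p>1$, we can choose
$$n^{-\min(p,2)}\ll h\ll (n\log n)^{-1}.$$
The left inequality makes the cuts deep enough. The right one leaves room to make all windows disjoint in every coordinate, so that at most $d$ cuts are invalid. To gain the freedom to place the windows, we run $2d$ cutting plane processes together and query a suitable mixture of their centers.

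## 2. PRELIMINARY

Throughout, $\theta$ is the reciprocal of a fixed positive integer, $p\ge1+\theta$ is rational, and
$$r=p-1,\qquad P=\lceil p\rceil .$$
Running times are measured in the bit model. They may also depend polynomially on the binary lengths of the rational inputs, and the polynomials depend only on $\theta$. An *evaluation oracle* for a mapping returns its value at a rational point to any requested number of binary places.

A retraction $Q:E\to C$ is *sunny* if $Q(Qy+t(y-Qy))=Qy$ for all $y\in E$ and $t\ge0$.

**Lemma 1** ([7, Section 1.13]). *A retraction $Q:E\to C$ is sunny and nonexpansive if and only if $\langle y-Qy,J(x-Qy)\rangle\le0$ for all $y\in E$ and $x\in C$.*

**Lemma 2.** *(a) Condition (1) remains true if $\lambda$ is decreased or $q$ is increased. If it holds, $\|x-z\|\le3d$, and $\|x-Tx\|\ge\eta$ with $0<\eta\le1$, then*
$$\Big\langle\frac{x-Tx}{\|x-Tx\|},J(x-z)\Big\rangle\ge\Big(\frac{\lambda\eta}{3d}\Big)^{P+q}.$$

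*(b) A mapping that is quasi-nonexpansive at $z$ is $(\theta/4,\max\{p,2\})$-demicontractive at $z$.*

*Proof.* Put $u=x-z$ and $e=x-Tx$. We may assume $e\neq0$.

(a) By Hölder's inequality, (1) gives $\lambda\|e\|\le\|u\|$. Moreover, (1) can be rewritten as
$$\langle e/\|e\|,Ju\rangle\ge\|u\|^{p-1}\big(\lambda\|e\|/\|u\|\big)^{q-1}.$$
Both assertions follow.

(b) We have $\|u-e\|\le\|u\|$. For $p\ge2$, convexity and Clarkson's inequality give
$$\|u\|^p-\tfrac p2\langle e,Ju\rangle\le\|u-e/2\|^p\le\|u\|^p-\|e/2\|^p.$$
Since $p\le2^{p-1}$, we obtain $\langle e,Ju\rangle\ge4^{1-p}\|e\|^p$. For $p\le2$, use the inequality
$$\|u-e\|^2\ge\|u\|^2-2\langle e,J_2u\rangle+(p-1)\|e\|^2$$
from [15]. □

Let $\omega(K)$ be the largest volume of an ellipsoid contained in $K$. The next lemma is the basis of the method of inscribed ellipsoids.

**Lemma 3** (Tarasov, Khachiyan and Erlikh [14]; see also [10, 11]). *Let $K\subset\mathbb R^D$ be a full-dimensional polytope given by rational inequalities. In polynomial time one can compute a rational point $\operatorname{cen}(K)\in K$ such that*
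$$\omega(K\cap\mathcal H)\le0.9\,\omega(K)$$
*for every closed half-space $\mathcal H$ that does not contain $\operatorname{cen}(K)$.*

One takes the center of an inscribed ellipsoid of volume at least $0.99\,\omega(K)$. We call the replacement of $K$ by $K\cap\mathcal H$ *cutting off the center*. Since $\ln(10/9)>1/10$, Lemma 3 has the following consequence.

> $(*)$ If one starts from $[-M,M]^D$ and cuts off the center more than $10D\ln(M/\delta)$ times, the remaining set contains no translate of $[-\delta,\delta]^D$.

The next lemma is an algorithmic form of an argument of Bang [3].

**Lemma 4.** *Let $g_1,\dots,g_d$ be Euclidean unit vectors, and suppose rational vectors $\hat g_i$ with $\|\hat g_i-g_i\|_2\le1/(8d)$ are given. In polynomial time one can find a rational $W$ with $\|W\|_2\le2d$ and $|\langle g_i,W\rangle|\ge1/4$ for all $i$.*

*Proof.* Consider $W=\sum_i\epsilon_i\hat g_i$ with signs $\epsilon_i$. Every such vector satisfies $\|W\|_2\le2d$. If $\epsilon_i\langle\hat g_i,W\rangle<1/2$, then reversing $\epsilon_i$ increases $\|W\|_2^2$ by more than $4(7/8)^2-2>1$. After at most $4d^2$ reversals, therefore, $|\langle\hat g_i,W\rangle|\ge1/2$ for all $i$. Replacing $\hat g_i$ by $g_i$ costs at most $1/4$. □

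We now approximate the translates of $j$. Put
$$H=14Pd,\qquad b_0=\min\{1,(8d)^{1/r}-1\}.$$
Given an integer $n\ge6P$, choose $b\in n^{-1}\mathbb Z$ with $b_0+1/n\le b\le b_0+3/n$. Then $b\le5/4$ and
$$(1+b)^r\le8d\,e^{1/2}\le14d.$$
For every measurable $S\subset[-1-b,1+b]$ with $|S|\le1$,
$$\int_Sj'\le H|S|^\theta.\tag{4}$$
Indeed, if $r\ge1$ then $j'\le H$ on this interval. If $r<1$, the integral is at most $2(|S|/2)^r$.

Divide $[-b,b)$ into half-open *cells* of length $1/n$. There are at most $3n$ cells. Put
$$\zeta=(4P)^{-1}(Hn^2)^{-1/\theta},\qquad Z=\zeta\mathbb Z\cap[-1,1].$$

**Lemma 5.** *For each $s\in Z$ one can compute, in time polynomial in $n,d,P$, functions $f_s^-,f_s^+$ that are affine with rational coefficients on each cell and satisfy*
$$f_s^-(t)\le j(t-s')\le f_s^+(t)\qquad\big(t\in[-b,b),\ s'\in[-1,1],\ |s'-s|\le\zeta\big),\tag{5}$$
$$\sum_{\text{cells }c}\ \sup_c\,(f_s^+-f_s^-)\le5Hn^{-\theta}.\tag{6}$$

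*Proof.* Let $f=j(\cdot-s)$. We first choose numbers $e_c$ that bound the distance between $f$ and its chord on each cell $c$.

If $r\ge1$, take $e_c=n^{-1}\operatorname{Var}_c(f')$. Their sum is at most $2H/n$.

If $r<1$, make the same choice on the cells at distance at least $1/n$ from $s$. These contribute at most $2n^{-r}$ in total. At most three cells remain. On each of them $f$ increases by at most $2n^{-r}$, and we take this number as $e_c$.

In both cases $\sum_ce_c\le2Hn^{-\theta}$. On $c$, let $f_s^\pm$ be a rational affine function within $n^{-2}$ of
$$\text{chord}\pm(e_c+2n^{-2}).$$
By (4), $|j(t-s')-j(t-s)|\le n^{-2}$, which proves (5). The sum in (6) is at most $4Hn^{-\theta}+18/n\le5Hn^{-\theta}$. □

## 3. POLYNOMIAL-TIME THEOREMS

Let $z\in[-1,1]^d$, and let $0<\gamma<1$ be rational. A *cutting oracle for $z$ with margin $\gamma$* receives a rational point $y\in[-2,2]^d$. It either *accepts* $y$ or returns a rational $a\in[-1,1]^d$ such that
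$$\langle a,J(y-z)\rangle\ge\gamma.\tag{7}$$
The point $z$ is unknown, and the answers may depend on earlier queries. At the cost of halving $\gamma$, we may round each $a_i$ to $O(P+\log(d/\gamma))$ bits. We assume this has been done.

Our main result is the following.

**Theorem 3.** *Let $p\ge1+\theta$ be rational. There is a deterministic algorithm which, given $d$, $p$, $\gamma$ and a cutting oracle with margin $\gamma$, finds an accepted point in time polynomial in $d$, $p$ and $\log(1/\gamma)$.*

Every procedure below stops as soon as a query is accepted, so we only describe what happens otherwise.

### 3.1. The cut obtained from a window

The proof of the next lemma uses the "ellipsoid against hope" method of Papadimitriou and Roughgarden [12]. That method was applied to variational inequalities in [16], and polynomial expansions were used for even $p$ in [6]. The idea of treating a solver on a small region as a stronger oracle also appears, for convex minimization, in [4].

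**Lemma 6.** *Let $x\in[-1,1]^d$ and $h_1,\dots,h_d\in(0,1]$ be rational. In time polynomial in $d$, $P$ and $\log(1/\gamma)$, one can compute rational $u_i,v_i\ge0$ with the following property. If $|z_i-x_i|\ge2h_i$ for every $i$, then*
$$\sum_i\big[u_i\,j(x_i-h_i-z_i)-v_i\,j(x_i+h_i-z_i)\big]>0.\tag{8}$$

*Proof.* Put $\eta=4^{-P-1}\gamma$. Let $k_0$ be the least positive integer with $d\,4^P2^{-k_0}\le\gamma/4$, and put $D=d(k_0+1)$.

For $s\in[-1,1]^d$, query the point $y=(x_i+h_is_i)_i$ and let $a$ be the answer. Define $\hat a_i=0$ if $s_i=-1$ and $a_i>0$, or if $s_i=1$ and $a_i<0$. Otherwise put $\hat a_i=a_i$. Associate with this query the vector
$$\phi=(\hat a_is_i^k)_{1\le i\le d,\ 0\le k\le k_0}\in\mathbb R^D.$$
It satisfies $\|\phi\|_1\le D$.

For every rational $c\in[-1,1]^D$ we can choose $s$ so that
$$\langle c,\phi\rangle\le\eta/4,\tag{9}$$
whatever the oracle answers. To do so, let $\psi_i(t)=\sum_kc_{ik}t^k$. If $\psi_i(-1)\ge0$, take $s_i=-1$. Otherwise, if $\psi_i(1)\le0$, take $s_i=1$. In these two cases $\hat a_i\psi_i(s_i)\le0$. In the remaining case, bisection gives a point $s_i$ with $O(\log(D/\eta))$ bits and $|\psi_i(s_i)|\le\eta/(4d)$.

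Start from $K=[-1,1]^D$. Repeatedly apply (9) to $c=\operatorname{cen}(K)$ and add the constraint $\langle\cdot,\phi\rangle\ge\eta/2$. Stop when $K$ has empty interior or more than $10D\ln(4D/\eta)$ cuts have been made. Let $\phi^1,\phi^2,\dots$ be the vectors obtained.

No $c\in[-1,1]^D$ satisfies $\langle c,\phi^t\rangle\ge\eta$ for all $t$. Otherwise $K$ would contain a cube of side $\eta/(2D)$, contrary to $(*)$. By linear programming duality, we can therefore compute a probability distribution on the queries whose expectation $\mathbb E$ satisfies
$$\|\mathbb E\phi\|_1\le\eta.$$
Let $u_i$ be the expected positive part of $a_i-\hat a_i$, and let $v_i$ be its expected negative part. Averaging (7) shows that the left side of (8) is at least
$$\gamma-\mathbb E\sum_i\hat a_i\,j(x_i+h_is_i-z_i).\tag{10}$$

Suppose that $|z_i-x_i|\ge2h_i$ for all $i$. For $|t|\le1$,
$$j(x_i+h_it-z_i)=j(x_i-z_i)\sum_{k\ge0}\binom rk\Big(\frac{h_i}{x_i-z_i}\Big)^kt^k.$$
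We have $|j(x_i-z_i)|\le2^P$. We also have $\sum_k|\binom rk|\le2^P$, because this sum is at most $2$ for exponents in $[0,1)$ and at most doubles when the exponent increases by $1$. So the coefficient of $t^k$ has modulus at most $4^P2^{-k}$.

Splitting the series at $k_0$, we see that the expectation in (10) is at most
$$4^P\eta+d\,4^P2^{-k_0}\le\gamma/2.$$
This proves (8). □

### 3.2. Choosing the windows

For an integer $L$, put
$$n=L^{2/\theta},\qquad h=\frac1{Ln},\qquad \kappa=\frac{\theta}{12d},\qquad\delta=\frac{\kappa h}{24},\qquad M=16d,$$
$$N_1=120nd\,\lceil\log_2(M/\delta)\rceil,\qquad N=6d^3N_1.$$
Choose the least $L\ge2$ such that
$$\frac{150H}{\kappa L}+\frac{10N}{Ln}\le(192d^3H)^{-1/\theta}.\tag{11}$$
Since $N/n=O(d^4\log(dL))$, such an $L$ exists and is polynomially bounded in $d$ and $P$. The same is then true of $n$, $N$, $1/\delta$ and the cardinality of $Z$.

Condition (11) implies $n\ge6P$ and $5Hn^{-\theta}=5H/L^2\le1$. In particular, Lemma 5 applies and
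$$|f_s^\pm|\le15d.\tag{12}$$

A *label* is a pair $l=(i,+)$ or $l=(i,-)$ with $1\le i\le d$. Its *slab* is
$$B_{(i,\pm)}=\{s\in[-1,1]^d:\ \pm s_i\ge1-1/(4P)\}.$$
A tuple $(\mu_1,\dots,\mu_d)$ of probability measures on $Z$ is *admissible* for $(i,\pm)$ if $\mu_i$ is supported in $\{s:\pm s\ge1-1/(4P)\}$.

**Lemma 7.** *Suppose that an admissible rational tuple $(\mu_i^l)_i$ is given for each of the $2d$ labels $l$. Suppose also that at most $N$ rational points are marked on each coordinate axis. In polynomial time one can find rational weights $\pi_l>0$ with $\sum_l\pi_l\le3/2$, and a point $x\in h\mathbb Z^d\cap[-1,1]^d$, such that for every $i$:*

*(a) $x_i$ is at distance at least $4h$ from the marked points of the $i$-th axis;*

*(b) the following inequalities hold:*
$$\sum_l\pi_l\int f_s^+(x_i-h)\,d\mu_i^l(s)\le-6\delta,\qquad \sum_l\pi_l\int f_s^-(x_i+h)\,d\mu_i^l(s)\ge6\delta.$$

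*Proof.* Define strictly increasing functions
$$F_i^l(t)=\int j(t-s)\,d\mu_i^l(s),\qquad F_i=\frac1{2d}\sum_lF_i^l.$$
For $w\in[-1/2,1/2]^{2d}$ and $0\le\tau\le1$, put
$$\pi_l(\tau)=\frac{1+\tau w_l}{2d},\qquad G_i=\frac1{2d}\sum_lw_lF_i^l,\qquad F_{i,\tau}=F_i+\tau G_i.$$
Each weight lies between $1/(4d)$ and $3/(4d)$. Let $\xi_i(\tau)\in[-1,1]$ be the unique zero of $F_{i,\tau}$.

*Step 1. Location of the zeros and a bound on the slopes.* Note that $(1-1/(4P))^r\ge3/4$. For $t\ge0$, admissibility gives
$$F_i^{(i,-)}(t)\ge\tfrac34(1+t)^r,\qquad\text{while}\qquad F_i^l(t)\ge-1\ \text{ for all }l.\tag{13}$$
Symmetric estimates hold for $t\le0$. Hence $(1+|\xi_i(\tau)|)^r\le8d$, and so $|\xi_i(\tau)|\le b_0$.

For $t\in[0,b]$ and $s$ in the support of $\mu_i^{(i,-)}$, we have $1-1/(4P)\le t-s\le3$. Thus $j'(t-s)\ge\theta/3$. Together with the symmetric estimate, this gives
$$F_{i,\tau}'\ge\kappa\quad\text{almost everywhere on }[-b,b].\tag{14}$$

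*Step 2. A direction that moves every zero.* Let $g_i=(F_i^l(\xi_i(0)))_l$. This vector does not depend on $w$, and $\|g_i\|_2\ge3/4$ by (13). By (4) and (14), it can be computed to any inverse polynomial accuracy by bisection.

Apply Lemma 4 to the vectors $g_i/\|g_i\|_2$, and take $w=W/(4d)$. Then
$$|G_i(\xi_i(0))|\ge\frac3{128d^2}.$$
Since all the $F_i^l$ are increasing,
$$|G_i(t)-G_i(t')|\le\tfrac12|F_i(t)-F_i(t')|.$$
Also $F_i(\xi_i(0))=0$ and $F_i(\xi_i(\tau))=-\tau G_i(\xi_i(\tau))$. It follows that
$$|G_i(\xi_i(\tau))|\ge\tfrac23|G_i(\xi_i(0))|\ge\frac1{64d^2}.$$
Finally, $F_{i,\tau}(\xi_i(\tau'))-F_{i,\tau}(\xi_i(\tau))=(\tau-\tau')G_i(\xi_i(\tau'))$. Therefore
$$|\tau-\tau'|\le96d^2\,|F_i(\xi_i(\tau))-F_i(\xi_i(\tau'))|.\tag{15}$$

*Step 3. The sets to be avoided.* Call a cell $c$ *rough* for coordinate $i$ if
$$\frac1{2d}\sum_l\int\sup_c(f_s^+-f_s^-)\,d\mu_i^l(s)>4\delta.$$
By (6), the number of rough cells is at most
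$$\frac{5Hn^{-\theta}}{4\delta}=\frac{30Hn}{\kappa L}.$$
Let $S_i$ consist of the points of $[-b,b]$ that are within $2h$ of a rough cell or within $5h$ of a marked point. It is a disjoint union of at most $3n+N$ intervals. Its measure is at most the left side of (11).

By (4), the increments of $F_i$ over these intervals have sum at most
$$H|S_i|^\theta\le\frac1{192d^3}.$$
Let $U=2d(3n+N)+1$, and consider the $U$ values $\tau=1/U,2/U,\dots,1$. Apply (15) to each interval of each $S_i$. The number of these values for which some $\xi_i(\tau)$ lies in $S_i$ is at most
$$d\Big(\frac{96d^2U}{192d^3}+3n+N\Big)<U.$$
So for at least one of them, $\xi_i(\tau)\notin S_i$ for every $i$.

*Step 4. Conclusion.* For this $\tau$, let $x_i$ be a point of $h\mathbb Z$ nearest to $\xi_i(\tau)$. Then $x_i\in[-1,1]$ and (a) holds. The points $x_i\pm h$ lie in $[-b,b)$, and (14) gives
$$F_{i,\tau}(x_i-h)\le-\kappa h/2=-12\delta,\qquad F_{i,\tau}(x_i+h)\ge12\delta.$$
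Neither point lies in a rough cell. Replacing $j(\cdot-s)$ by $f_s^\pm$ therefore changes these values by at most $\frac32\cdot4\delta=6\delta$. This proves (b).

To find $\tau$ and $x$, try the $U$ values of $\tau$. For each of them, search $h\mathbb Z\cap[-1,1]$ separately in each coordinate. Conditions (a) and (b) can be checked in exact rational arithmetic. □

### 3.3. Removing a slab

Suppose that $z$ is known to lie in a rational box
$$\prod_i[c_i-\sigma_i,c_i+\sigma_i]\subset[-1,1]^d,\qquad\sigma_i>0.$$
Write $z_i'=(z_i-c_i)/\sigma_i$ for its normalized coordinates.

**Lemma 8.** *In time polynomial in $d$, $P$ and $\log(1/\gamma)$, one can find a label $l$ such that $z'\notin B_l$.*

*Proof.* Represent a pair of cellwise affine functions by their one-sided values at the endpoints of the cells. Let $\Phi(s)$ represent $(f_s^+,f_s^-)$. A $d$-tuple of such pairs is then a vector
$$X=(X_i^+,X_i^-)_{i\le d}\in\mathbb R^D,\qquad D\le12nd.$$
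Each evaluation $X\mapsto X_i^\pm(t)$ is a linear functional of norm one for the maximum norm. For each label $l$, define the polytope
$$V_l=\Big\{\Big(\int\Phi\,d\mu_i\Big)_{i\le d}:\ (\mu_i)_i\text{ is admissible for }l\Big\}+[-\delta,\delta]^D.$$

Initially no points are marked. A *run* begins with $K_l=[-M,M]^D$ for all labels and repeats the following step.

1. Compute $X^l=\operatorname{cen}(K_l)$ for every $l$. If some $X^l\notin V_l$, use linear programming to find an inequality that is valid on $V_l$ and violated by $X^l$. Add it to $K_l$ and end the step.

2. Otherwise, linear programming gives admissible tuples $(\mu_i^l)_i$ whose vectors $(\int\Phi\,d\mu_i^l)_i$ are within $\delta$ of $X^l$. Apply Lemma 7 to obtain $\pi$ and $x$. For every $i$, mark $x_i$ on the $i$-th axis.

3. Apply Lemma 6 with center $(c_i+\sigma_ix_i)_i$ and half-widths $\sigma_ih$. Normalize $(\sigma_i^ru_i,\sigma_i^rv_i)_i$ to have sum one. Round the result to a rational probability vector $(\bar u,\bar v)$, with $\ell_1$-error at most $\delta/M$. If $u=v=0$, take the uniform probability vector instead. Define
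$$\Psi(X)=\sum_i\big[\bar u_iX_i^+(x_i-h)-\bar v_iX_i^-(x_i+h)\big].$$

4. Choose $l$ with $\Psi(X^l)\le-3\delta$, and add the inequality $\Psi\ge-2\delta$ to $K_l$.

The label in item 4 exists. Indeed, Lemma 7(b) gives
$$\sum_l\pi_l\Psi(X^l)\le-6\delta+\delta\sum_l\pi_l\le-3\delta\sum_l\pi_l.$$

Thus every step cuts off the center of one $K_l$. The run stops and *reports* $l$ as soon as $K_l$ has empty interior or has been cut $N_1$ times. A run has at most $2dN_1$ steps.

We perform successive runs, **keeping all marks**, until some label has been reported $d+1$ times. We output that label. At most $2d^2+1\le3d^2$ runs are needed. Hence at most $6d^3N_1=N$ points are marked on any axis, as Lemma 7 requires.

*Correctness.* Call a run *regular* if every point $x$ used in it satisfies $|x_i-z_i'|\ge2h$ for all $i$. The marks on each axis are at least $4h$ apart, so at most one of them is at distance less than $2h$ from $z_i'$. Consequently at most $d$ runs are not regular. The output label is therefore reported by a regular run. It remains to show that a regular run cannot report a label $l$ with $z'\in B_l$.

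Suppose $z'\in B_l$. Let $\bar z_i$ be a point of $Z$ nearest to $z_i'$. Since $\pm(1-1/(4P))\in Z$, we have $\bar z\in B_l$. Put $X^*=(\Phi(\bar z_i))_i$, and consider the cube
$$\mathcal Q=X^*+[-\delta,\delta]^D.$$
It lies in $V_l$, so no inequality from item 1 removes any part of it from $K_l$. By (12), it also lies in $[-M,M]^D$.

In a regular run, Lemma 6 and the homogeneity of $j$ give
$$\sum_i\sigma_i^r\big[u_ij(x_i-h-z_i')-v_ij(x_i+h-z_i')\big]>0.$$
By (5), (12) and the accuracy of the rounding, $\Psi(X^*)\ge-\delta$. Hence $\Psi\ge-2\delta$ on $\mathcal Q$.

Thus $\mathcal Q\subset K_l$ throughout the run. Since $N_1>10D\ln(M/\delta)$, statement $(*)$ shows that $l$ is not reported.

*Running time.* The number of steps and the dimensions of all linear programs are polynomial. It remains to check that bit lengths do not accumulate.

The inequalities in item 4 involve only grid points and rounded weights. In item 1, compute the maximum-norm distance from $X^l$ to the first summand of $V_l$, and take a basic optimal solution of the dual program. The center $X^l$ enters only the objective of that program. The resulting inequality therefore has polynomial length, independently of earlier steps. □

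### 3.4. Proof of Theorem 3 and consequences

*Proof of Theorem 3.* We maintain a box containing $z$, starting from $[-1,1]^d$. Call coordinate $i$ *active* if its half-width satisfies
$$\sigma_i>\sigma_*:=\big(\gamma/(2d)\big)^{1/\theta}.$$
In all queries, fix each inactive coordinate at the midpoint of its interval. These coordinates contribute at most $d\sigma_*^r\le\gamma/2$ to (7). So we have a cutting oracle with margin $\gamma/2$ in the active coordinates.

Apply Lemma 8 in these coordinates and remove the slab that it finds. The new box still contains $z$, and one active half-width has been multiplied by $1-1/(8P)$.

After at most $d(1+8P\ln(1/\sigma_*))$ repetitions, no coordinate is active. At the center of the final box, (7) is impossible, so the oracle must accept that point. Each repetition adds $O(\log P)$ bits to the endpoints of one interval. The total time is therefore polynomial. □

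We now turn to demicontractive mappings.

**Theorem 4.** *Let $p\ge1+\theta$ be rational, and let $Q$ be a nonexpansive retraction of $\ell_p^d$ onto $C$. Let $T_0,\dots,T_m:C\to E$ be $(\lambda,q)$-demicontractive at a common point $z\in C$ with $\|z\|\le R$, where $R\ge1$. Suppose that rational $\lambda,q,R$ and evaluation oracles for $Q$ and the $T_iQ$ are given.*

*For $0<\varepsilon<1$, one can compute a rational $y$ such that $x=Qy$ satisfies*
$$\|y-x\|\le\varepsilon,\qquad\max_i\|x-T_ix\|\le\varepsilon.$$
*The algorithm is deterministic and runs in time polynomial in $d,m,p,q$ and $\log(R/(\lambda\varepsilon))$.*

*Proof.* After a dilation we may assume $R=1$. By Lemma 2, we may also assume that $q$ is an integer and that $Q$ satisfies (1) on $E$ with the same $\lambda$ and $q$. Put
$$g(t)=\big(\lambda t/(3d)\big)^{P+q}.$$
For $y\in[-2,2]^d$ and $x=Qy$, we have $\|x-z\|\le\|y-z\|\le3d$. If $\|y-x\|\le\eta\le1$, then
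$$\|J(y-z)-J(x-z)\|_1\le dP4^P\eta^\theta.$$
Choose a rational $\eta\in(0,\varepsilon]$ of polynomial length for which this bound is at most $g(\varepsilon/2)/2$.

We construct a cutting oracle. Given $y$, approximate evaluation certifies one of the inequalities $\|y-x\|\ge\eta/2$ and $\|y-x\|\le\eta$. In the first case, take $a=(y-x)/\|y-x\|$. Lemma 2 gives
$$\langle a,J(y-z)\rangle\ge g(\eta/2).$$

In the second case, certify for each $i$ either $\|x-T_ix\|\le\varepsilon$ or $\|x-T_ix\|\ge\varepsilon/2$. If the former is certified for all $i$, accept $y$. Otherwise take $a=(x-T_ix)/\|x-T_ix\|$ for an index of the latter kind. Lemma 2 and the choice of $\eta$ give
$$\langle a,J(y-z)\rangle\ge g(\varepsilon/2)/2.$$

Rounding $a$ to polynomially many bits yields a cutting oracle with margin $g(\eta/2)/4$. Theorem 3 completes the proof. □

The next theorem treats problem (2). Recall that an $\alpha$-inverse strongly accretive operator is accretive and $1/\alpha$-Lipschitz. Also, by Lemma 1, $VI(C,A)=Fix(Q(I-\beta A))$ for every $\beta>0$.

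**Theorem 5.** *Let $p\ge1+\theta$ be rational, and let $Q$ be a sunny nonexpansive retraction of $\ell_p^d$ onto $C$. Let $A_1,\dots,A_m:C\to E$ be accretive and $\Lambda$-Lipschitz, where $\Lambda\ge1$. Let $T:C\to C$ be $(\lambda,q)$-demicontractive at some $z\in\Gamma$, and let $R\ge1$ bound $\|z\|$ and all $\|A_iz\|$. Suppose that rational $\lambda,q,\Lambda,R$ and evaluation oracles for $Q$, $TQ$ and the $A_iQ$ are given. Put $\beta=1/(2\Lambda)$.*

*For $0<\varepsilon<1$, one can compute a rational $y$ such that $x=Qy$ satisfies*
$$\|y-x\|\le\varepsilon,\qquad\|x-Tx\|\le\varepsilon,\qquad\max_i\|x-Q(x-\beta A_ix)\|\le\varepsilon.$$
*The algorithm is deterministic and runs in time polynomial in $d,m,p,q$ and $\log(R\Lambda/(\lambda\varepsilon))$.*

*Proof.* For $x\in C$, let $T_ix$ be the unique fixed point of the $\frac12$-contraction $w\mapsto Q(x-\beta A_iw)$. Put $w=T_ix$. Lemma 1, accretivity and $z\in VI(C,A_i)$ give
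$$\langle x-w,J(w-z)\rangle\ge\beta\langle A_iw,J(w-z)\rangle\ge\beta\langle A_iz,J(w-z)\rangle\ge0.$$
Hence $\|w-z\|^p\le\langle x-z,J(w-z)\rangle$, so $T_i$ is quasi-nonexpansive at $z$. Moreover,
$$\|x-Q(x-\beta A_ix)\|\le\|x-w\|+\beta\|A_iw-A_ix\|\le\tfrac32\|x-T_ix\|.$$

To evaluate $T_iQy$, start from $y$ and iterate the $\frac12$-contraction $v\mapsto Qy-\beta A_iQv$. Then apply $Q$. The rounding errors form a geometric series, so this gives an evaluation oracle for $T_iQ$ at polynomial cost.

By Lemma 2, Theorem 4 applies to $T,T_1,\dots,T_m$. Using it with accuracy $2\varepsilon/3$ proves the result. □

When $C$ is a cube, we obtain the following.

**Corollary 6.** *Let $p\ge1+\theta$ be rational. Let $T:[0,1]^d\to[0,1]^d$ be given by an evaluation oracle, and suppose it is quasi-nonexpansive in $\ell_p^d$ at some point. Then a rational $x\in[0,1]^d$ with $\|x-Tx\|\le\varepsilon$ can be computed in time polynomial in $d$, $p$ and $\log(1/\varepsilon)$.*

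*The same holds if $T$ is $(\lambda,q)$-demicontractive at some point for given $\lambda$ and $q$, with additional polynomial dependence on $q$ and $\log(1/\lambda)$.*

*Proof.* Coordinatewise truncation is a nonexpansive retraction onto the cube, and it maps rational points to rational points. Apply Lemma 2 and Theorem 4. □

By Brouwer's theorem, Corollary 6 includes every nonexpansive self-mapping of the cube.

## 4. APPLICATION TO CONVEX FEASIBILITY PROBLEMS

Problem (2) is presented in [13] as an instance of the convex feasibility problem. Theorem 3 requires no relation between the answers to different queries. It therefore also applies when there are too many constraints to list, and only a violated constraint can be found.

Let $(C_\alpha)_{\alpha\in\mathcal A}$ be an arbitrary family of closed convex subsets of $E$, with nonexpansive retractions $Q_\alpha:E\to C_\alpha$. An *$\varepsilon$-separation procedure* receives a rational point $y$ and does one of two things:

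- it certifies that $\|y-Q_\alpha y\|\le\varepsilon$ for every $\alpha$; or
- it selects an $\alpha$ with $\|y-Q_\alpha y\|\ge\varepsilon/2$ and evaluates $Q_\alpha y$ to the requested precision.

**Theorem 7.** *Let $p\ge1+\theta$ be rational, and let $0<\varepsilon<1$. Suppose that $\bigcap_\alpha C_\alpha$ contains a point of norm at most a given $R\ge1$. Given an $\varepsilon$-separation procedure, one can compute a rational $y$ with*
$$\sup_{\alpha\in\mathcal A}\|y-Q_\alpha y\|\le\varepsilon.$$
*The time and the number of calls are polynomial in $d$, $p$ and $\log(R/\varepsilon)$, independently of $\mathcal A$.*

*Proof.* After a dilation, assume $R=1$, and let $z$ be a common point of norm at most one. Every $Q_\alpha$ is quasi-nonexpansive at $z$.

Accept $y$ if the procedure certifies it. Otherwise, return a sufficiently accurate rational approximation to $(y-Q_\alpha y)/\|y-Q_\alpha y\|$. By Lemma 2, this is a cutting oracle with margin
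$$\tfrac12\big(\theta\varepsilon/(24d)\big)^{2P}.$$
Apply Theorem 3. □

**Remark.** These results are finite-dimensional, and they bound residuals rather than distances to the solution set. The polynomials have large degree, which we have not tried to reduce.

The assumption $p>1$ is essential to the proof, because the factor $n^{-\theta}$ in (6) is what makes (11) solvable. The argument does not cover $p=1$ or $p=\infty$, convex domains without a nonexpansive retraction, or the Sobolev norms mentioned in [13].
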